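# THE PRICE OF SWITCHING BETWEEN NEWTON AND SELF-REGULAR DIRECTIONS IN LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi's hybrid interior point algorithm chooses in each iteration between the classical Newton direction and a self-regular direction. We keep its barrier update and its step size rule (or use exact line search) and ask how much these choices can matter. Fix $k$ and declare any set of sequences of $k$ choices to be bad. For all large even $n$ we construct a linear optimization problem with $n$ variables and real data, together with a starting point in the algorithm's input neighbourhood. On this problem a run that begins with a bad sequence needs $\Omega(\sqrt n)$ iterations to reduce the duality gap by a certain constant factor, while every other run at least halves the gap in each iteration. The first $k$ iterates reveal nothing about the bad set.

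Consequently, the hybrid algorithm can be slower by a factor $\Omega(\sqrt n)$ than both the pure Newton method and the pure self-regular method. Moreover, no switching rule that sees only iterates and directions stays within a factor $o(\sqrt n)$ of the better pure method, even if it is randomized and looks a fixed number of iterations ahead. Both bounds are tight up to a factor $\log n$.

## 1. Introduction

Large-update interior point methods (IPMs) for linear optimization (LO) have an $\mathcal O(n\log((x^0)^Ts^0/\epsilon))$ iteration bound when they use the classical Newton direction. Peng *et al.* [7] lowered the factor $n$ to $\sqrt n\log n$ with self-regular (SR) directions. Salahi [9] obtained the same bound for a hybrid algorithm, which resorts to the SR direction only when some complementarity product is small. Since the pure SR method already has this bound, one would hope that a hybrid does about as well as the better of its two parts on each problem, or that a better switching test would make it do so. We show that both hopes fail.

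Our main result, Theorem 4.5, says that any division of the sequences of $k$ initial choices into fast and slow ones is realized by some LO problem. It has two consequences, for the step size rule of [9] as well as for exact line search.

- On some problems the test of [9] selects the only slow sequence among all $2^k$. The hybrid algorithm then needs $\Omega(\sqrt n)$ iterations, while both pure methods stop within $1+\log_2((x^0)^Ts^0/\epsilon)$ iterations, however small $\epsilon$ is.
- Every rule that decides from iterates and directions, with a fixed look-ahead, loses a factor $\Omega(\sqrt n)$ against a pure method on some problem. The test of [9] never loses more than $\mathcal O(\sqrt n\log n)$, so in this sense it can be improved by at most a factor of order $\log n$.

Earlier lower bounds concern problems that are hard for a whole class of IPMs. Todd and Ye [11] proved that long-step primal–dual algorithms may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza *et al.* [5] and Allamigeon *et al.* [1] built central paths that are hard to follow over long ranges of the barrier parameter. Here the problem has to be easy for some runs and hard for other runs of the same method. On the positive side, the IPM of [2] is within a factor $\mathcal O(n^{1.5}\log n)$ of every method that follows a fixed wide neighbourhood, on every problem. For the simplex method, choosing the best pivots is NP-hard [3]. We know of no published lower bound that compares switching rules for an IPM on the same problem.

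Several tools are borrowed. Weighting by repeated constraints appears in [5], and the self-dual form is standard [8]. Indistinguishable instances, and chains along which an iteration advances only a bounded distance, come from information-based complexity [6]. Comparing a rule with the best choice in hindsight is competitive analysis [10]. The annihilator argument in Lemma 3.1 is in the spirit of [4].

The problems considered are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ is a real matrix with $n$ columns and full row rank. Since $s$ determines $y$, we write iterates as $(x,s)$ and later use the letter $y$ for other purposes.

Section 2 describes hybrid runs and a class of self-dual problems. Section 3 contains the construction, and Section 4 the iteration bounds. Two technical proofs are deferred to an appendix.

### 1.1. Conventions

- Products and powers of vectors are componentwise, $w=xs$ and $\mu_g=x^Ts/n$.
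- The parameter $\tau\ge6$ is fixed, $\log$ is the natural logarithm, and $n=2\nu$ is even and large.
- A *word* is a finite string of the letters $\mathsf N$ (Newton) and $\mathsf S$ (self-regular). The length of $W$ is $|W|$, and $\emptyset$ is the empty word.

## 2. Hybrid runs and self-dual problems

We first recall the ingredients of [9]. With $v=\sqrt{w/\mu}$, the proximity measure is

$$\Phi(x,s,\mu)=n\left(\frac{\mu_g}{2\mu}-\frac12+\frac{\beta-1}{\log n}\right),\qquad \beta=\frac1n\sum_i v_i^{-\log n}. \tag{2.1}$$

The starting point must lie in $\mathcal N(n,\tau)$, the set of strictly feasible points with $\sum_i(\tau w_i/\mu_g)^{-(\log n)/2}\le n$. The target $\mu_t$ is the smallest positive root of $\Phi(x,s,\mu)=(\tau-1)n/2$. From now on $v$ refers to $\mu=\mu_t$. The two directions solve

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=h-w, \tag{2.2}$$

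where $h=\mu_t\mathbf 1$ for $\mathsf N$ and $h=\mu_tv^{-\log n}$ for $\mathsf S$. If $\bar h$ is the mean of $h$, a step of size $\alpha$ gives

$$w(\alpha)=(1-\alpha)w+\alpha h+\alpha^2\Delta x\Delta s,\qquad \mu_g(\alpha)=(1-\alpha)\mu_g+\alpha\bar h. \tag{2.3}$$

Let $\phi(\alpha)=\Phi(x+\alpha\Delta x,s+\alpha\Delta s,\mu_t)$ for those $\alpha\ge0$ that keep the point positive.

**DEFINITION 1.** A step size $\alpha$ is *long* if $\phi(\alpha)\le\phi(0)$ and $\alpha\ge\min\{1,\alpha^\circ\}$, where $\alpha^\circ$ minimizes $\phi$. A *step rule* selects a long step as a function of $x,s,\Delta x,\Delta s$ and the letter used.

Exact line search is a step rule. So is the rule of [9], which takes the largest step that achieves a prescribed decrease of $\phi$; we complete it by exact line search whenever that decrease is unattainable. **One step rule is fixed throughout.** A *run* is then determined by its sequence of letters. The pure methods repeat one letter. The hybrid algorithm chooses $\mathsf N$ exactly when

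$$v_{\min}\ge e^{-1/2}(\tau+2/\log n)^{-1/\log n}. \tag{2.4}$$

By [9, Theorem 4.10], it reaches $x^Ts\le\epsilon$ within $\mathcal O(\sqrt n\log n\log((x^0)^Ts^0/\epsilon))$ iterations.

Call $\alpha$ *safe* if the point it gives is positive, all $w_i(\alpha)$ are at least $e^{-2}\mu_t$, and all but at most two of them are at least $\mu_t$.

**LEMMA 2.1.** *The following hold as $n\to\infty$, uniformly over all problems and all iterates at which $\mu_t$ exists.*

(i) *$\mu_g/\mu_t=\tau+\mathcal O(1/\log n)$. In particular, $\mu_t\le\mu_g/5$.*

(ii) *A long step satisfies $\mu_g(\alpha)\ge(1-o(1))\mu_t$ and $w_{\min}(\alpha)\ge(1-o(1))e^{-2}\mu_t$.*

(iii) *If $0$ and $\alpha'\le1$ are safe, then every long step is at least $\alpha'-3/\log n$.*

PROOF. By (2.1), $\mu_g/\mu_t=\tau+2(1-\beta)/\log n$. At the smallest root we have $\partial\Phi/\partial\mu\le0$, which means $\beta\le\mu_g/\mu_t$. This gives (i).

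After a long step, $\beta\le1+(\tau/2)\log n$. Jensen's inequality gives $(\mu_g(\alpha)/\mu_t)^{-(\log n)/2}\le\beta$, and a single term of the sum gives $(w_{\min}(\alpha)/\mu_t)^{-(\log n)/2}\le n\beta$. This proves (ii).

At a safe step, $\beta\le3$. In (iii) we therefore have $\bar h\le3\mu_t$, so $\mu_g(\alpha)/(2\mu_t)$ has slope at most $-1$. Hence $\phi(\alpha)>\phi(\alpha')$ whenever $\alpha<\alpha'-3/\log n$. □

**DEFINITION 2.** A *network* consists of nodes $j$ with positive integer weights $\omega_j$ of sum $\nu$, positive starting values $(x_j^0,s_j^0)$, and a matrix $M$ indexed by the nodes such that

$$\sum_j\omega_jd_j(Md)_j=0\quad\text{for all }d. \tag{2.5}$$

Its feasible points are the pairs $(x,s)>0$ with $s-s^0=M(x-x^0)$.

**LEMMA 2.2.** *If (2.5) holds, $x,s>0$ and $sd+x(Md)=g$, then*

$$\sum_j\omega_j\frac{s_j}{x_j}d_j^2\le\sum_j\omega_j\frac{g_j^2}{x_js_j}.$$

*In particular, this system has a unique solution for every $g$.*

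PROOF. Multiply equation $j$ by $\omega_jd_j/x_j$, add, and apply (2.5) and the Cauchy–Schwarz inequality. □

A network defines an LO problem with $n$ variables. Repeat node $j$ exactly $\omega_j$ times, and let $\tilde M$ have the entry $M_{ij}/\omega_j$ between any copy of $i$ and any copy of $j$. Then $\tilde M$ is skew-symmetric. With the node values repeated accordingly, put

$$A=[\tilde M,\,-I],\qquad b=\tilde Mx^0-s^0,\qquad c=(s^0,x^0).$$

A feasible point of the network gives the primal vector $(x,s)$ and the dual slack vector $(s,x)$. At such a point, the unique solution of (2.2) arises in the same way from the solution of

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=h-w.$$

We may therefore follow all runs on the nodes. Node $j$ accounts for $2\omega_j$ of the $n$ products.

## 3. The reference problem and its modifications

Fix integers $K>k\ge1$ and a number $0<\eta\le1/200$. We first build a network on which the iterates reached by all words of length at most $K$ are affinely independent.

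A *signal* is a real function on these words. Let $t(W)=\tau^{-|W|}$. Given a signal $\hat s$ and a number $\lambda$, define the *response* $\hat x=R(\hat s,\lambda)$ by $\hat x(\emptyset)=\lambda/\hat s(\emptyset)$ and

$$\hat x(W)=\begin{cases}\zeta\hat x(U)+t(W)/\hat s(U),&W=U\mathsf N,\\ (\zeta+1/\tau)\hat x(U),&W=U\mathsf S,\end{cases}\qquad \zeta=1-\frac{\hat s(W)}{\hat s(U)}. \tag{3.1}$$

This is the last equation of (2.2) for a step of size $\bar\alpha$ with $h=\hat h$, where

$$(\bar\alpha,\hat h)=(1,t(W))\ \text{ for }\mathsf N,\qquad (\bar\alpha,\hat h)=(1-1/\tau,0)\ \text{ for }\mathsf S. \tag{3.2}$$

**LEMMA 3.1.** *There are signals $\hat s_j$ and responses $\hat x_j=R(\hat s_j,\lambda_j)$, $1\le j\le D$, such that*

$$\hat s_j=a_{j0}+\sum_{1\le i<j}a_{ji}\hat x_i,\qquad \sum_{1\le i<j}|a_{ji}|\le1,\qquad \frac23\le\hat s_j\le\frac32,\qquad t\le\hat x_j\hat s_j\le e^\eta t, \tag{3.3}$$

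*and $1,\hat x_1,\dots,\hat x_D$ span the space of all signals.*

PROOF. Among the sequences that satisfy (3.3) and begin with $(\hat x_1,\hat s_1)=(t,1)$, take one for which $\mathcal F=\operatorname{span}(1,\hat x_1,\dots,\hat x_D)$ has the largest dimension.

By (3.1), the ratio $\pi=\hat x\hat s/t$ of a response obeys

$$\pi(U\mathsf N)=(1-\zeta)(1+\tau\zeta\pi(U)),\qquad \pi(U\mathsf S)=(1-\zeta)(1+\tau\zeta)\pi(U).$$

Take $\lambda=e^{\eta/2}$ and $\hat s=1+\gamma t$ with $\gamma>0$ small. Then every $\zeta$ is small and positive, so $1<\pi<e^\eta$. Hence a nonempty open set of pairs $(\hat s,\lambda)\in\mathcal F\times\mathbb R$ can be appended to the sequence. By maximality their responses lie in $\mathcal F$.

Suppose that a nonzero signal $g$ is orthogonal to $\mathcal F$. Choose it so that the greatest length $d+1$ of a word in its support is as small as possible. The identity

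$$\sum_{|W|\le d+1}g(W)\,R(\hat s,\lambda)(W)=0 \tag{3.4}$$

holds on an open set, and its left side is rational in $(\hat s,\lambda)$. So it holds for all $\lambda$ and all $\hat s\in\mathcal F$ that have no zero on the words of length at most $d$.

On $(\emptyset,\mathsf N,\mathsf S)$ the responses $R(1,\lambda)$ equal $(\lambda,1/\tau,\lambda/\tau)$. Together with the constant signal they span $\mathbb R^3$. Thus $d\ge1$.

Choose $U$ of length $d$ with $(g(U\mathsf N),g(U\mathsf S))\ne(0,0)$. By the minimality of $d$, some $\sigma\in\mathcal F$ vanishes at $U$ and equals $t$ at all other words of length at most $d$. After adding $t-t(U)$ if necessary, we also have $\sigma(U\mathsf S)\neq0$. In either case $\sigma$ is positive at those other words and decreases strictly along the path from $\emptyset$ to $U$.

Put $\hat s=\sigma+\gamma$ in (3.4), multiply by $\gamma$, and let $\gamma\downarrow0$. All values of the response in (3.4) converge, except possibly those at $U\mathsf N$ and $U\mathsf S$. Let $X(\lambda)$ be the limit at $U$. We obtain

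$$g(U\mathsf N)\,t(U\mathsf N)=X(\lambda)\,\bigl[g(U\mathsf N)\sigma(U\mathsf N)+g(U\mathsf S)\sigma(U\mathsf S)\bigr].$$

Since $\zeta>0$ along the path to $U$, the affine function $X(\lambda)$ has positive slope. So the bracket and the left side both vanish. This gives $g(U\mathsf N)=0$ and then $g(U\mathsf S)=0$, a contradiction. □

The *reference network* depends on a number $0<\rho<1/10$ and has the following nodes.

- Nodes $j=1,\dots,D$ have weight $\omega_j=\lfloor\rho^j\nu\rfloor$ and start at $(\hat x_j(\emptyset),\hat s_j(\emptyset))$.
- The *trigger* $*$ has weight $1$ and starts at $(1/(4\tau),1)$.
- The *idle node* $0$ has the remaining weight and starts at $(1,1)$.

For $1\le i<j\le D$ put $M_{ji}=a_{ji}$ and $M_{ij}=-a_{ji}\omega_j/\omega_i$. All other entries are zero. Nodes other than the trigger are called *regular*. Let $(x^W,s^W)$ be the iterate reached by the word $W$.

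**LEMMA 3.2.** *There is a $\rho$ such that the following hold for all large $n$ and all $|W|\le K$.*

(i) *At $(x^W,s^W)$, the mean $\mu_g$ and all regular products lie in $[e^{-\eta}t(W),e^{2\eta}t(W)]$, and $1/2\le s_j\le2$. The step sizes used are at most $2$, and the rows of $M$ have 1-norm at most $2$.*

(ii) *If $W\ne\emptyset$, then $\mu_g/8\le x_*^W\le n^{3/4}\mu_g$.*

(iii) *Every signal with values in $[-1,1]$ has the form $W\mapsto f(x_1^W,\dots,x_D^W)$, where $f$ is affine and its coefficients are bounded independently of $n$.*

The proof is in Appendix A. We fix this $\rho$.

Let $\mathcal B$ be any set of words of length $k$. Let $\mathcal G$ consist of the words of length at most $K$ that have no proper prefix in $\mathcal B$. In particular, $\mathcal G$ contains all words of length at most $k$. By Lemma 3.2(iii) there is an affine function $f=f_0+\sum_{j=1}^Df_jx_j$ with

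$$f(x^W)=\begin{cases}0,&W\in\mathcal G,\\-c_0,&W\notin\mathcal G,\ |W|\le K,\end{cases}\qquad \sum_{j=0}^D|f_j|\le\rho^D, \tag{3.5}$$

where $c_0>0$ does not depend on $n$ or $\mathcal B$.

Now take an integer $r\ge1$ and numbers $H\ge1$ and $0<\delta\le\tau^{-k}/200$, all independent of $n$. Put

$$\omega=\lfloor\nu/(10r)\rfloor,\qquad L=\lfloor\delta\sqrt{n/H}\rfloor.$$

Split the following nodes off the idle node, each starting at $(1,1)$:

- $r$ pairs of nodes $i+$ and $i-$, $1\le i\le r$, each node of weight $\omega$;
- a *wall* of weight $1$, whose variables are written $(y,z)$;
- a *ring* of $2L$ nodes of weight $1$, with variables $(y_l,z_l)$, where $-L<l\le L$ is read modulo $2L$.

The idle node keeps a weight $\omega_0\ge\nu/2$. Define

$$u_0=f,\qquad u_i=x_{i+}-x_{i-}\quad(1\le i\le r),\qquad u_{r+1}=-H(y-x_0)/\omega.$$

The problem $P(\mathcal B)$ is given by $s_*=1$ and

$$\begin{aligned}
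s_j&=s_j^0+(M(x-x^0))_j+(\omega/\omega_j)f_ju_1&&(1\le j\le D),\\
s_{i\pm}&=1\pm(u_{i+1}-u_{i-1})&&(1\le i\le r),\\
z&=1+Hu_r+(y_0-x_0)/L,\\
z_0&=1+(y_1-y_{-1})/10-(y-x_0)/L,\\
z_l&=1+(y_{l+1}-y_{l-1})/10&&(l\ne0),\\
s_0&=1-\bigl(Hu_r+(y_0-y)/L\bigr)/\omega_0.
\end{aligned} \tag{3.6}$$

To check (2.5), read all variables as increments. The first line contributes $\omega u_0u_1$ and the second contributes $-\omega u_0u_1-Hu_r(y-x_0)$. The remaining lines together contribute $Hu_r(y-x_0)$.

The pairs pass the value of $f$ on to the wall, and they suppress it once the gap is small. The ring allows the wall to yield, but only slowly.

**LEMMA 3.3.** *For $W\in\mathcal G$, the word $W$ leads to the same iterate on $P(\mathcal B)$ as on the reference problem.*

PROOF. At these reference iterates all $u_i$ vanish and $y=y_l=x_0$, so they satisfy (3.6). The reference direction from $U$ to a child in $\mathcal G$ is thus a multiple of the difference of two feasible points of $P(\mathcal B)$. It therefore solves (2.2) for $P(\mathcal B)$, and the step rule returns the same step. Induction on $|W|$ completes the proof. □

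## 4. Iteration bounds

We begin with the slow runs. Fix $B\in\mathcal B$ and put $\bar t=x_0^B$. Then $\tau^{-k}/2\le\bar t\le1/5$. At $(x^B,s^B)$, the mean $\mu_g$ and all regular products are within a factor $1.016$ of $\bar t$.

Call the wall and the ring nodes *light*, and the other regular nodes *heavy*. Let $M'$ be the matrix of the heavy equations in (3.6) after $u_{r+1}$ is replaced by $0$ and the last equation by $s_0=1$. It satisfies (2.5). For $\mathsf X\in\{\mathsf N,\mathsf S\}$, let $h^{\mathsf X}$ be the vector $h$ at $(x^B,s^B)$, and define $d^{\mathsf X}$ on the heavy nodes by

$$s^Bd^{\mathsf X}+x^B(M'd^{\mathsf X})=h^{\mathsf X}-w^B. \tag{4.1}$$

**LEMMA 4.1.** *For both letters, $u_r(d^{\mathsf X})\le-\chi$, where $\chi=c_1(2\tau^k)^{-r}$ and $c_1\in(0,1]$ does not depend on $r,\delta,H,n$ or $\mathcal B$.*

PROOF. For $0\le i\le r$ let $\dot u_i$ be the derivative of $u_i$ along $d^{\mathsf X}$, and put $\dot u_{r+1}=0$. Subtracting the equations of $i+$ and $i-$ gives $\dot u_i=2\bar t(\dot u_{i-1}-\dot u_{i+1})$. Hence $\dot u_i=\gamma_i\dot u_{i-1}$, where $\gamma_{r+1}=0$ and

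$$\gamma_i=\frac{2\bar t}{1+2\bar t\gamma_{i+1}}\in[\bar t,2\bar t].$$

On nodes $1,\dots,D$ we have $d^{\mathsf X}=d^{\rm ref}-\dot u_1d'$. Here $d^{\rm ref}$ is the reference direction, and $d'$ solves

$$(s_j^B/x_j^B)d_j'+(Md')_j=\omega f_j/\omega_j.$$

By (2.5), the number $\kappa=\sum_jf_jd_j'$ equals $\omega^{-1}\sum_j\omega_j(s_j^B/x_j^B)(d_j')^2$, so it is nonnegative. It is bounded by Lemma 2.2. By (3.5) and Lemma 3.2(i), the derivative of $f$ along $d^{\rm ref}$ is at most $-c_0/2$. Therefore $(1+\kappa\gamma_1)\dot u_0\le-c_0/2$, and $\dot u_r\le-c_0\bar t^{\,r}/(2+2\kappa)$. □

A *continuation* is a sequence of steps from $(x^B,s^B)$ on $P(\mathcal B)$. Each step uses either direction and any positive step size that keeps the point positive. A continuation is *short* if it has at most $L/4$ steps, its step sizes add up to at most $\delta$, and every heavy $x_j$ and $s_j$ stays within 10% of its value at $B$. Let $G$ denote the sum of the light products.

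**LEMMA 4.2.** *Every iterate of a short continuation satisfies*

$$y\le L^2,\quad y_0\le6L,\quad Hu_r\ge-7,\quad G\le33\delta^2n,\quad x_*\le2n^{3/4},\quad \mu_g\le5\bar t/4.$$

PROOF. We show by induction that after $p$ steps, of total size $\delta_p$,

$$\bar t/2\le y_l\le2\bar t\quad\text{for }|l|\ge3p,\qquad x_*\le n^{3/4}+\delta_p\sqrt n. \tag{4.2}$$

This is clear for $p=0$.

Assume (4.2). We first derive the stated bounds. Since $3p\le L-1$, we have $y_{L-1},y_L\le1$. Positivity of $z_l$ gives $y_{l-1}<y_{l+1}+10$ for $l\ne0$. Hence $y_l\le5L+1$ for $0\le l\le L$. Now $z_0>0$ gives $y_{-1}/10+y/L\le L$. It follows that $y\le L^2$ and that all $y_l\le15L$. Positivity of $z$ gives $Hu_r\ge-7$. As $|u_r|\le1$, equations (3.6) yield

$$G=y(1+Hu_r)+\sum_ly_l+\frac{x_0(y_0-y)}L\le33HL^2\le33\delta^2n.$$

Heavy products are at most $1.23\bar t$, so $\mu_g\le1.23\bar t+66\delta^2+o(1)\le5\bar t/4$.

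Consider the next step, of size $\alpha$. By Lemma 2.1, $\mu_t\le\bar t/4$. Let $\xi_l$ and $\zeta_l$ be the relative changes of $y_l$ and $z_l$ in this step. For $|l|\ge3p+1$ we have $z_l\ge0.9$ and $y_lz_l\ge\mu_t$. For either direction this gives $-\alpha\le\xi_l+\zeta_l\le0$. Both relative changes exceed $-1$, so $|\xi_l|<1$. Moreover, (3.6) gives

$$|\xi_l|\le\alpha+|\zeta_l|\le\alpha+\tfrac12\max\{|\xi_{l-1}|,|\xi_{l+1}|\}.$$

Repeated use of this inequality shows that $|\xi_l|\le2\alpha+2^{3p+1-|l|}$ for $|l|\ge3p+1$. For $|l|\ge3p+3$, the values $|\xi_l|$ of all steps so far therefore add up to at most $2\delta+2/7<1/2$. This proves the first part of (4.2) for $p+1$.

Finally, $x_*\ge(1-\delta)x_*^B\ge\bar t/10$. Thus $v_*^2\ge0.4>1/e$ and $h_*\le\sqrt n$, which proves the second part. □

**THEOREM 4.3.** *There is a polynomial $C(r)$, independent of $n$ and $\mathcal B$, with the following property. If $\delta=\chi/C(r)$, $H=16/(\chi\delta)$ and $n$ is large, then the step sizes of every continuation with at most $L/4$ steps add up to less than $\delta$.*

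PROOF. The implied constants in this proof are polynomial in $r$ and do not depend on $\delta,H,n$ or $\mathcal B$. Note that $n/\omega_j=\mathcal O(1)$ for every heavy node.

Suppose that the step sizes add up to at least $\delta$. Stop, shortening the last step if necessary, at the first moment when the total reaches $\delta$ or a heavy variable has moved by 10%. The result is a short continuation. By Lemma 4.2, heavy nodes have $v_j^2\ge3$ whenever a step is taken. So $h_j\le w_j\le1$ for these nodes, and $h_j\le n^{-1/2}$ in an SR step.

Let $E_j$ be the sum of the terms $\alpha^2\Delta x_j\Delta s_j$ up to any given iterate. For a heavy node, $4w_j\Delta x_j\Delta s_j\le(h_j-w_j)^2\le w_j^2$, and hence $E_j\le\delta^2$. For a light node, (2.3) and $h_j\ge0$ give

$$\alpha^2\Delta x_j\Delta s_j\le w_j(\alpha)-w_j+\alpha w_j.$$

By telescoping and Lemma 4.2, the light $E_j$ add up to at most $33(1+\delta)\delta^2n$. Also $E_*=0$, and $\sum_j\omega_jE_j=0$ by (2.5). These upper bounds force $|E_j|=\mathcal O(\delta^2)$ for every heavy node.

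From now on all vectors are restricted to the heavy nodes. At every iterate we have shown that

$$w-w^B=\sum_{\text{earlier steps}}\alpha(h-w)+\mathcal O(\delta^2).$$

In particular $w=w^B+\mathcal O(\delta)$. By Lemmas 4.2 and 2.1(i), $\mu_g$ and $\mu_t$ also stay within $\mathcal O(\delta)$ of their values at $B$ when $n$ is large. Let $\delta_{\mathsf X}$ be the total size of the steps with letter $\mathsf X$. At the last iterate,

$$w-w^B=\delta_{\mathsf N}(h^{\mathsf N}-w^B)+\delta_{\mathsf S}(h^{\mathsf S}-w^B)+\mathcal O(\delta^2). \tag{4.3}$$

Put $X=x-x^B$ and $Y=s-s^B$. Lemma 4.2 shows that $u_{r+1}$ and $s_0-1$ are $\mathcal O(HL^2/n)=\mathcal O(\delta^2)$. Hence $Y=M'X+\mathcal O(\delta^2)$. Apply Lemma 2.2 to the identity

$$w-w^B=\tfrac12(s+s^B)X+\tfrac12(x+x^B)Y.$$

It gives $X=\mathcal O(\delta)$, and so $Y=\mathcal O(\delta)$. If $C(r)$ is large enough, no heavy variable has moved by 10%, and therefore $\delta_{\mathsf N}+\delta_{\mathsf S}=\delta$.

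We now have $w-w^B=s^BX+x^B(M'X)+\mathcal O(\delta^2)$. Comparing (4.3) with (4.1) and using Lemma 2.2 again, we get

$$X=\delta_{\mathsf N}d^{\mathsf N}+\delta_{\mathsf S}d^{\mathsf S}+\mathcal O(\delta^2).$$

By Lemma 4.1, $u_r\le-\chi\delta+\mathcal O(\delta^2)\le-\chi\delta/2$ if $C(r)$ is large enough. Then $Hu_r\le-8$, which contradicts Lemma 4.2. □

The other runs agree with the reference problem for $K$ iterations. The next theorem shows that the wall does not disturb them later either. Put $\theta=1/(8\tau^{2k})$.

**THEOREM 4.4.** *There are $\eta$ and $K$, depending only on $\tau$ and $k$, with the following property. If $H\theta^r\le\eta^2/4$ and $n$ is large, then every run on $P(\mathcal B)$ that does not begin with a word of $\mathcal B$ at least halves the gap in each iteration.*

The proof is in Appendix A. We can now state the main result.

**THEOREM 4.5.** *Fix $\tau\ge6$, $k\ge1$ and a step rule. There is a $c_2>0$ such that for all large even $n$ there are LO problems $P(\mathcal B)$ with $n$ variables, one for each $\mathcal B\subseteq\{\mathsf N,\mathsf S\}^k$, with a common starting point $(x^0,s^0)\in\mathcal N(n,\tau)$ and the following properties.*

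(a) *A run that does not begin with a word of $\mathcal B$ at least halves the gap in every iteration.*

(b) *A run that begins with a word of $\mathcal B$ has $x^Ts\ge(x^0)^Ts^0/(2\tau^k)$ throughout its first $c_2\sqrt n$ iterations. This remains true if the step sizes after iteration $k$ are arbitrary, subject to positivity.*

(c) *For every run, the first $k$ directions and the iterates they lead to do not depend on $\mathcal B$.*

(d) *The run selected by the test (2.4) begins with $\mathsf{SN}^{k-1}$.*

PROOF. Take $\eta$ and $K$ from Theorem 4.4, and then the reference network from Section 3. For each $r$ take $\delta$ and $H$ from Theorem 4.3, enlarging $C(r)$ so that $\delta\le\tau^{-k}/200$. Then

$$H\theta^r=16\,C(r)\,c_1^{-2}\,2^{-r},$$

so we can fix $r$ with $H\theta^r\le\eta^2/4$. None of these choices depends on $n$ or $\mathcal B$.

At the start, $\tau w_j/\mu_g$ is at least $5$ for regular nodes and at least $0.24$ for the trigger. Hence the starting point lies in $\mathcal N(n,\tau)$ for large $n$. Theorem 4.4 gives (a), and Lemma 3.3 gives (c).

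By (2.3), a step multiplies the gap by at least $1-\alpha$. Theorem 4.3 thus shows that for $L/4$ steps after a word of $\mathcal B$, the gap keeps at least the fraction $1-\delta$ of its value. Together with Lemma 3.2(i), this proves (b).

At the start $v_{\min}\le0.51$, while the threshold in (2.4) tends to $e^{-1/2}\approx0.607$. At the next $k$ iterates, Lemmas 3.2 and 2.1(i) give $v_{\min}\ge\sqrt{5/8}>e^{-1/2}$. This proves (d). □

In the corollaries, $\epsilon$ is any accuracy below the bound in (b). A run is called *fast* if it stops within $1+\log_2((x^0)^Ts^0/\epsilon)$ iterations.

**COROLLARY 4.6.** *Fix $k\ge2$. For all large even $n$ there is an LO problem, with a starting point in $\mathcal N(n,\tau)$, on which the hybrid algorithm needs $\Omega(\sqrt n)$ iterations, while every run that departs from it within the first $k$ iterations is fast. In particular, both pure methods are fast.*

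PROOF. Take $\mathcal B=\{\mathsf{SN}^{k-1}\}$. □

**DEFINITION 3.** A *switching rule with look-ahead* $d\ge0$ chooses the letter of iteration $i$, possibly at random. It may use $n$, $\epsilon$, and the pairs $(x,s)$ and $(\Delta x,\Delta s)$ of the first $i+d$ iterations of all runs. It has no other access to the problem, and its computing time is unlimited.

**COROLLARY 4.7.** *Fix $k\ge1$, $d\ge0$ and a switching rule with look-ahead $d$. For all large even $n$ there are LO problems, with starting points in $\mathcal N(n,\tau)$, as follows.*

(i) *On one problem a pure method is fast, while the rule needs $\Omega(\sqrt n)$ iterations with probability at least $1/2$.*

(ii) *On one problem some run is fast, while the rule needs $\Omega(\sqrt n)$ iterations with probability at least $1-2^{-k}$.*

(iii) *If the rule is deterministic, then on one problem it needs $\Omega(\sqrt n)$ iterations, while every run that departs from it within the first $k$ iterations is fast.*

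PROOF. Apply Theorem 4.5 with $k+d$ in place of $k$, and fix $\epsilon$. By (c), the first $k$ letters chosen by the rule have the same distribution on all the problems $P(\mathcal B)$. For (ii), let $V$ be a least likely word of length $k$, and let $\mathcal B$ consist of the words that do not begin with $V$. Part (i) is the case $k=1$, since one pure method then begins with $V$. For (iii), let $\mathcal B$ consist of the words that begin with the rule's own first $k$ letters. □

**REMARK 4.** If $\epsilon$ is a small fixed fraction of the initial gap, fast runs take $\mathcal O(1)$ iterations. The ratios in both corollaries are then $\Omega(\sqrt n)$. Conversely, by Lemma 2.1 a long step divides the gap by at most $\tau+1$ for large $n$. For $\epsilon\le(x^0)^Ts^0/2$, every run on every problem thus needs $\Omega(\log((x^0)^Ts^0/\epsilon))$ iterations. By [9, Theorem 4.10], the hybrid algorithm is always within a factor $\mathcal O(\sqrt n\log n)$ of the best run. So both corollaries are tight up to a factor $\log n$.

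## 5. Concluding remarks

The factor $\sqrt n$ in the bound of [9] is needed even on problems that both pure methods solve at a rate independent of the dimension. No test based on iterates and directions, with a fixed look-ahead, avoids a loss of this order against the better pure method.

The results have limits. The data are real numbers, the starting point is not on the central path, and we have not estimated how $c_2$ depends on $k$. The lower bound contains neither the factor $\log n$ nor the logarithm of the accuracy. Corollary 4.7 concerns rules that commit to one sequence of long steps. It does not cover methods that read the matrix $A$, backtrack, or run both pure methods side by side. We leave open whether a rule that may also take short exploratory steps can do better.

## Appendix A. Proofs

PROOF OF LEMMA 3.2. Let $\rho\to0$ and $n\to\infty$ along any sequence with $\rho^Dn\to\infty$. It suffices to show that (i)–(iii) hold eventually along each such sequence, with the same coefficient bound in (iii). Indeed, if no $\rho$ worked for all large $n$, we could choose such a sequence consisting of failures.

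Put $(\hat x_0,\hat s_0)=(t,1)$. We prove by induction on $|W|$ that

$$(x_j^W,s_j^W)\to(\hat x_j(W),\hat s_j(W))\quad(0\le j\le D),\qquad x_*^W=\mathcal O(n^{0.7}),$$

and that $\liminf x_*^W\ge e^{-2}t(W)$ if $W\neq\emptyset$. This holds for the empty word.

Assume it for $U$, and let $W$ be a child of $U$. At $U$ we have $\mu_g\to t(U)$, since the idle node carries almost all the weight. Hence $\mu_t\to t(W)$. Regular nodes eventually have $v_j^2\ge5$, and $\liminf v_*\ge1/2$. As $\log2<0.7$, we get $h_*=\mathcal O(n^{0.7})$. The regular $h_j$ and the mean $\bar h$ tend to the number $\hat h$ of (3.2).

The matrix $M$ tends to the strictly triangular matrix $(a_{ji})$, so the limiting system for the direction is nonsingular. By (3.1) and (3.3), on regular nodes the direction tends to

$$\bigl(\hat x(W)-\hat x(U),\ \hat s(W)-\hat s(U)\bigr)/\bar\alpha.$$

We claim that each fixed $\alpha'\in[0,\bar\alpha)$ is eventually safe. For a regular node, the limiting products at $0$ and $\bar\alpha$ are at least $t(U)$ and $t(W)$ respectively. By concavity of $\sqrt{x_js_j}$, the limiting product at $\alpha'$ exceeds $t(W)$. For the trigger, $x_*(\alpha')=(1-\alpha')x_*+\alpha'h_*$. If the letter is $\mathsf N$ or $U=\emptyset$, both $x_*$ and $h_*$ eventually exceed $e^{-2}\mu_t$. Otherwise $1-\alpha'>1/\tau$, and the induction hypothesis gives $(1-\alpha')x_*>e^{-2}\mu_t$ eventually. This proves the claim.

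By Lemma 2.1(iii), the step size has lower limit at least $\bar\alpha$. The affine function $\mu_g(\alpha)$ tends to a decreasing one with value $t(W)$ at $\bar\alpha$. So Lemma 2.1(ii) shows that the upper limit is at most $\bar\alpha$. The convergence at $W$ and the upper bound on $x_*^W$ follow. The lower bound on $x_*^W$ is given by Lemma 2.1(ii).

Parts (i) and (ii) now follow from (3.3) and $e^{-2}>1/8$. By Lemma 3.1, the matrix with rows $(1,\hat x_1(W),\dots,\hat x_D(W))$ has full row rank. All matrices close to it have right inverses of uniformly bounded norm, which gives (iii). □

PROOF OF THEOREM 4.4. The first $K$ iterations are covered by Lemmas 3.2 and 3.3. Below, $C$ denotes constants that depend only on $\tau$. We take $\eta$ small in terms of $\tau$, then $K$ large in terms of $\tau,\eta,\theta$, and $n$ large last of all.

We show that the following hold after $K+p$ iterations:

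- (T1) $\mu_g\le2\tau^{-K}2^{-p}$;
- (T2) regular nodes have $1/3\le s_j\le3$ and $|\log(w_i/w_j)|\le4\eta$;
- (T3) $\mu_g/10\le x_*\le n^{3/4}\mu_g$;
- (T4) $|u_i|\le\theta^i2^{-p}$ for $1\le i\le r$.

For $p=0$ they hold with $1/2\le s_j\le2$ and with $3\eta$ in place of $4\eta$. To maintain (T2), it is enough to show that the next step moves each $s_j$, and increases $\max\log(w_i/w_j)$, by at most $\eta2^{-p-1}$. By (T2) and (T3), regular nodes satisfy

$$0.97\mu_g\le w_j\le1.03\mu_g,\qquad x_j\le4\mu_g,\qquad v_j^2\ge4,\qquad h_j\le w_j.$$

*The direction.* Equation (2.2) gives $|\Delta x_j|\le C\mu_g(1+|\Delta s_j|)$ for every regular node. Let $Z$ be the largest $|\Delta x_j|$ over the regular nodes other than the wall. Then $|\Delta z|\le(2H+1)Z$. Every other row of (3.6) has 1-norm at most $5$, and its coefficient of $y$ is $o(1)$. Hence $Z\le C\mu_g(1+Z)$. For large $K$ we obtain

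$$Z\le C\mu_g,\qquad |\Delta y|\le CH,\qquad |\Delta s_j|\le C\mu_g\ \text{ except at the wall}.$$

For the pairs, write (2.2) as

$$x+\Delta x=\frac{h(xs)-x\Delta s}{s},$$

where $h(w)$ is $\mu_t$ or $\mu_t(\mu_t/w)^{(\log n)/2}$. Consider the right side on the segment joining the triples $(x,s,\Delta s)$ of $i+$ and $i-$. There $xs\ge4\mu_t$, so $h'=o(1)$. The partial derivative in $x$ is thus at most $1/100$ in absolute value, and the other two are at most $C\mu_g$. Therefore

$$|u_i+\Delta u_i|\le\frac{|u_i|}{100}+C\mu_g\sum_{i'=i\pm1}\bigl(|u_{i'}|+|\Delta u_{i'}|\bigr).$$

Here $|u_0|,|\Delta u_0|\le1$ by (3.5), and $|u_{r+1}|,|\Delta u_{r+1}|\le\theta^{r+1}$ for large $n$. So $Q=\max_{1\le i\le r}\theta^{-i}|u_i+\Delta u_i|$ satisfies

$$Q\le2^{-p}/100+(C\mu_g/\theta)(1+Q).$$

By (T1), for large $K$,

$$Q\le2^{-p}/40. \tag{A.1}$$

It follows that $|\Delta z|\le2H\theta^r2^{-p}+2Z/L$. Since $H\theta^r\le\eta^2/4$, every regular node, including the wall, has $|\Delta s_j|\le\eta^22^{-p}$ and $|\Delta x_j|\le C\mu_g$. For $0\le\alpha\le2$ we conclude that

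$$|w_j(\alpha)-\psi(w_j)|\le C\eta^22^{-p}\mu_g,\qquad \psi(w)=(1-\alpha)w+\alpha h(w). \tag{A.2}$$

The step size $0$ is safe. Let $\alpha$ be the step taken, and mark new values by $+$.

*A Newton step.* By (A.2) and (T3), the step size $1-1/(10\tau)$ is safe. Lemma 2.1 and (2.3) give

$$|1-\alpha|\le\frac1{9\tau},\qquad (1-o(1))\mu_t\le\mu_g^+\le\frac{10}9\mu_t\le\frac{\mu_g}2.$$

By Lemma 2.1(ii), $x_*^+\ge(1-o(1))e^{-2}\mu_t\ge\mu_g^+/10$. Also $x_*^+\le x_*/(9\tau)+2\mu_t\le n^{3/4}\mu_g^+$.

*An SR step.* The step size $0.7$ is safe, by (A.2) and because $0.3x_*\ge0.15\mu_t>e^{-2}\mu_t$. Since $v_*^2\ge1/2$, we have $h_*\le n^{0.35}\mu_t$ and $\bar h=o(\mu_g)$. Lemma 2.1 and (2.3) give

$$0.6\le\alpha\le1-\frac1{2\tau},\qquad \mu_g^+=(1-\alpha+o(1))\mu_g\le\frac{\mu_g}2.$$

The ratio $\bar h/\mu_g$ is a weighted mean of the numbers $h(w_j)/w_j$, and $h(w)/w$ is decreasing. Hence $x_*/\mu_g$ does not decrease if $x_*$ is the smallest product, and does not increase if it is the largest. If it is not the smallest, then $x_*^+\ge0.97(1-\alpha)\mu_g\ge\mu_g^+/10$. If it is not the largest, then $x_*^+\le x_*+h_*\le n^{3/4}\mu_g^+$.

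*Conclusion.* In both cases the gap is at least halved, and (T1) and (T3) persist. Since $|1-\alpha|\le0.4$ and $\alpha\le1.1$, inequality (A.1) gives

$$|u_i^+|=|(1-\alpha)u_i+\alpha(u_i+\Delta u_i)|\le\theta^i2^{-p-1},$$

which is (T4).

On the interval spanned by the regular products, we have $\psi(w)\ge\mu_g/(3\tau)$ and $|w\psi'(w)|\le\psi(w)$. For $\mathsf N$ this follows from $|1-\alpha|w\le0.13\mu_t$. For $\mathsf S$ it follows from $1-\alpha\ge1/(2\tau)$ and $0\le-h'=o(1)$. Thus $\psi$ does not increase any $|\log(w_i/w_j)|$. By (A.2), the step increases these quantities by at most $C\eta^22^{-p}$, and it moves each $s_j$ by at most $2\eta^22^{-p}$. Both bounds are below $\eta2^{-p-1}$ for small $\eta$. Hence (T2) persists. □
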